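# The bias of the modified conditional sum-of-squares estimator under arbitrary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kılınç and Massmann (2026) showed that a modified conditional sum-of-squares (MCSS) estimator removes the bias caused by an unknown constant in a type-II fractional model, provided the memory parameter differs from $1/2$. We replace the constant by an arbitrary $T\times k$ matrix of regressors. For ARFIMA models whose innovations have four moments, we find the expectation of the estimator up to $o(T^{-1})$. The expansion is uniform over all designs with $k\le\rho T$, for any $\rho<1/2$, and over compact sets of memory parameters that may contain $1/2$. The bias is $O(T^{-1})$ throughout this range, and a feasible correction makes it $o(T^{-1})$. If $k=o(T)$, the leading term is that of the estimator with known regression coefficients, which proves a conjecture of Kılınç and Massmann. Both ranges of $k$ are sharp.

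## 1 Introduction

Type-II fractional models contain stationary and non-stationary series in one parametric family, and they are commonly fitted by conditional sum of squares (CSS). Hualde and Robinson (2011) and Nielsen (2015) proved consistency and asymptotic normality when the memory parameter $d$ is sought in an arbitrary compact interval. Hualde and Nielsen (2020, 2022) added power-law trends. Chan, Huang and Ing (2013) bounded the moments of the estimator, assuming a continuity condition on the innovation law and more than four moments. They mention higher-order bias as a possible application but do not pursue it.

Estimating a deterministic component can distort the estimate of $d$ badly. Chung and Baillie (1993) found this by simulation, and Johansen and Nielsen (2016) quantified it for the purely fractional model with $d_0>1/2$. The most complete result known to us is Theorem 2.3 of Kılınç and Massmann (2026), henceforth KM. It splits the bias of CSS into an intrinsic part and a part caused by an unknown constant, and shows that a multiplicative modification of the objective removes the second part.

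That theorem has three limitations. It covers a single regressor. It excludes $d_0=1/2$, and its formulae diverge as $d_0$ approaches that value. Finally, as is customary, its proof takes the expectation of a stochastic expansion whose remainder is controlled only in probability. In their last section, KM conjecture that the result extends to general deterministic components, and they leave open the case $d_0=1/2$ and the extension to panels.

This paper makes three contributions. First, we expand the actual expectation of the global MCSS minimiser, under KM's fourth-moment condition and with $d_0=1/2$ allowed. Nothing is assumed about the regressors except their rank $k$. Secondly, we determine how large $k$ may be. For $k=o(T)$ only the intrinsic bias remains, although the bias of CSS can be of order $(k/T)\log(T/k)$. For ARFIMA models with $k/T$ bounded below one half, the MCSS bias is still $O(T^{-1})$, with an explicit coefficient depending on the design and the kurtosis. For $k\ge T/2$ there are designs under which no bounded estimator has uniformly vanishing bias. Thirdly, we give a feasible estimator with bias $o(T^{-1})$ in the whole admissible range. Panels and unobserved pre-sample values are also covered.

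The second-order calculation is of the classical kind in Cox and Snell (1968), and the work lies in justifying it for every design. We write the objective as a quadratic form whose matrix is obtained by compressing a product of Toeplitz matrices. Eigenvalue interlacing shows that fewer than $T/2$ regressors cannot flatten its spectrum, which gives global identification. Schatten-norm bounds in the manner of Avram (1988) control the derivatives without losing logarithms. The use of Sobolev's inequality to obtain tail bounds for an estimator is familiar from Yoshida (2011), among others.

Section 2 states the results and Section 3 concludes. The appendix contains the proofs.

## 2 The modified conditional sum-of-squares estimator

### 2.1 The model

For a function $g$ on the unit circle with Fourier coefficients $g_j$, let $\mathsf T(g)=(g_{s-t})_{s,t\le T}$. We use the same notation for a power series, with $g_j=0$ for $j<0$. These lower triangular matrices multiply as the series do. For $\vartheta=(d,\varphi')'\in\mathbb R^{p+1}$ put
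$$f_\vartheta(z)=(1-z)^d/\omega(z;\varphi),\qquad F(\vartheta)=\mathsf T(f_\vartheta).$$
The observations are
$$x=X\beta+\sigma_0F(\vartheta_0)^{-1}\epsilon, \tag{1}$$
where $X$ is a non-random $T\times k$ matrix of rank $k$, which may change freely with $T$. Write $n=T-k$. When $X$ is a column of ones, (1) is the model of KM's Theorem 2.3.

Let $h_i,h_{ij},h_{ijl}$ be the partial derivatives of $\log f_\vartheta$ with respect to $\vartheta$, so that $h_1=\log(1-z)$. Let $\langle\cdot,\cdot\rangle$ be the $\ell^2$ inner product of Taylor coefficients.

**Assumption 2.1.** The $\epsilon_t$ are IID from a fixed law with mean zero, variance one and finite excess kurtosis $\kappa=E\epsilon_t^4-3$.

**Assumption 2.2.** The set $\Theta=[\nabla_1,\nabla_2]\times\Phi$ is compact, and $\vartheta_0$ lies in a compact subset $\Theta_0$ of its interior. The projection of $\Theta_0$ on $\Phi$ is denoted by $\Phi_0$.

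**Assumption 2.3.**

1. $\omega(z;\varphi)$ is a power series with real coefficients and constant term one. It is jointly continuous and non-zero on $\{|z|\le1\}\times\Phi$.
2. $\omega(\cdot;\varphi)\ne\omega(\cdot;\varphi_0)$ for $\varphi_0\in\Phi_0$ and $\varphi\in\Phi\setminus\{\varphi_0\}$.
3. The $\varphi$-derivatives of $\omega$ up to order three exist and are jointly continuous for $|z|\le1$ and $\varphi$ near $\Phi_0$.
4. For some $\varsigma\in(1/2,1]$, the $j$th coefficients of $\omega$, $\phi=1/\omega$ and $D_\varphi\phi$ are $O(j^{-1-\varsigma})$ uniformly on $\Phi_0$.
5. The matrix $A=(\langle h_i,h_j\rangle)$ is non-singular on $\Phi_0$.

When $\Theta_0$ is one point, these conditions follow from KM's Assumptions 2.1–2.3 and the coefficient bounds in their Lemma A.7.

The admissible number of regressors depends on one feature of the model. Let $\mathcal G$ consist of the functions
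$$\log|f_\vartheta/f_{\vartheta_0}|\quad(\vartheta\in\Theta\setminus\{\vartheta_0\}),\qquad \operatorname{Re}\sum_ia_ih_i(\cdot;\vartheta_0)\quad(a\ne0),$$
for $\vartheta_0\in\Theta_0$. Regard them as random variables under the uniform law on the circle. Let $\alpha$ be the supremum of the masses of their atoms, and set $\rho^*=(1-\alpha)/2$.

**Lemma 2.1.** *Under Assumptions 2.2 and 2.3, $0<\rho^*\le1/2$. For ARMA and Bloomfield short-run dynamics, $\rho^*=1/2$.*

### 2.2 The estimators and their relationship with other modifications

Let $Z(\vartheta)=F(\vartheta)X$, let $P(\vartheta)$ be the orthogonal projection on its columns, and put $M(\vartheta)=\mathrm{Id}-P(\vartheta)$. The CSS estimator $\hat\vartheta$ and the MCSS estimator $\hat\vartheta_m$ are any measurable minimisers over $\Theta$ of, respectively,
$$L^*(\vartheta)=\tfrac12|M(\vartheta)F(\vartheta)x|^2,\qquad L_m^*(\vartheta)=m(\vartheta)L^*(\vartheta),\qquad m=\det(Z'Z)^{1/n}.$$
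Known $\beta$ corresponds to $k=0$ and $m=1$.

The estimator itself is not new. KM derive $m$ for a constant and state it for a linear trend. Since $\det F=1$, minimising $L_m^*$ is the same as maximising the Gaussian restricted likelihood of Patterson and Thompson (1971). Bias reduction by restricted or modified profile likelihood, for stationary Gaussian errors and a fixed number of regressors, was studied by An and Bloomfield (1993) and Cheang and Reinsel (2000, 2003). Jiang (1996) gives first-order theory for variance components without normality and with many fixed effects.

### 2.3 Asymptotic biases

Define
$$R(\vartheta)=F(\vartheta)F(\vartheta_0)^{-1},\qquad N(\vartheta)=R'MR,\qquad W(\vartheta)=\frac{m(\vartheta)}{m(\vartheta_0)}N(\vartheta).$$
Then $L^*$ and $L^*_m$ are proportional to $\epsilon'N\epsilon$ and $\epsilon'W\epsilon$. For a string of indices $I$, let $W_I$ be the corresponding derivative. Lemma A.1 gives rules for computing it. With all derivatives evaluated at $\vartheta_0$, put
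$$J_I=\frac{\operatorname{tr}W_I}{2n},\qquad \Omega_{I,l}=\frac1{4n}\Big\{2\operatorname{tr}(W_IW_l)+\kappa\sum_t(W_I)_{tt}(W_l)_{tt}\Big\}.$$
Let $J=(J_{ij})$, $\Omega=(\Omega_{i,l})$ and $\Sigma=J^{-1}\Omega J^{-1}$, and let superscripts denote entries of an inverse matrix. The bias coefficient is
$$b_X(\vartheta_0,\kappa)=J^{-1}\Big(\sum_{j,l}\big\{J^{jl}\Omega_{ij,l}-\tfrac12J_{ijl}\Sigma_{jl}\big\}\Big)_i. \tag{2}$$

We also need $\tau=\frac12D_\vartheta\log\det(Z'Z)$, evaluated at $\vartheta_0$, and
$$\mathcal B(\varphi_0)=\tfrac12A^{-1}\Big(\sum_{j,l}A^{jl}\big\{2\langle h_ih_j,h_l\rangle+\langle h_jh_l-h_{jl},h_i\rangle\big\}\Big)_i. \tag{3}$$
Formula (3) is a compact form of KM's intrinsic bias coefficient. In the purely fractional model it equals $-3\zeta_3/\zeta_2^2$, where $\zeta_s=\sum_{j\ge1}j^{-s}$. Our main result follows.

**Theorem 2.1.** *Let (1) and Assumptions 2.1–2.3 hold. Fix $\rho<\rho^*$ and a sequence $k_T=o(T)$. The following statements hold as $T\to\infty$, uniformly in $\vartheta_0\in\Theta_0$, $\beta$, $\sigma_0>0$ and all $X$ of the stated rank.*

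*(a) If $k\le\rho T$, then $J^{-1}$ and $b_X$ are $O(1)$, and*
$$E(\hat\vartheta_m-\vartheta_0)=\frac{b_X(\vartheta_0,\kappa)}{T-k}+o(T^{-1}). \tag{4}$$
*Moreover, $\sqrt n(\hat\vartheta_m-\vartheta_0)$ has second moment matrix $\Sigma+o(1)$, and the bounded Lipschitz distance between its law and the centred normal law with covariance $\Sigma$ tends to zero.*

*(b) If $k\le k_T$, then $\Sigma=A^{-1}+o(1)$ and*
$$E(\hat\vartheta_m-\vartheta_0)=\frac{\mathcal B(\varphi_0)}T+o(T^{-1}). \tag{5}$$

*(c) If $1\le k\le k_T$, then $\tau=O(k\log(eT/k))$ and*
$$E(\hat\vartheta-\vartheta_0)=\frac{A^{-1}\tau+\mathcal B(\varphi_0)}T+O\Big(\frac{k^2}{T^2}\log^3\frac{eT}k\Big)+o(T^{-1}). \tag{6}$$

The three expansions in KM's theorem correspond to (6) and (5) with a constant regressor, and to (5) with $k=0$. The next theorem shows that neither range of $k$ can be enlarged for ARFIMA models in general.

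**Theorem 2.2.** *(a) Let $T/2\le k<T$, let $\vartheta_0\ne\vartheta_1$, and let the innovations be Gaussian. There is an $X$ of rank $k$ such that every bounded estimator $\tilde\vartheta$ satisfies*
$$\max_{\vartheta\in\{\vartheta_0,\vartheta_1\}}\ \sup_{\beta,\sigma}\big|E_{\vartheta,\beta,\sigma}\tilde\vartheta-\vartheta\big|\ge\tfrac12|\vartheta_1-\vartheta_0|.$$

*(b) Let Assumptions 2.1–2.3 hold and $k/T\to c\in(0,1)$. There are designs for which $TE(\hat\vartheta_m-\vartheta_0)\to\mathcal B(\varphi_0)/(1-c)$. Hence (5) fails whenever $\mathcal B(\varphi_0)\ne0$.*

The construction in (a) is a simple case of the converse to interlacing of Fan and Pall (1957). For related work on identifying covariances from residuals, see Chen (2026).

To remove the term in (4) we need an estimate of $\kappa$. Let $\hat M=M(\hat\vartheta_m)$, $\hat\epsilon=\hat MF(\hat\vartheta_m)x$ and $\hat\sigma^2=|\hat\epsilon|^2/n$. In the spirit of Anscombe (1961), set
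$$\hat\kappa=\frac{\hat\sigma^{-4}\sum_t\hat\epsilon_t^4-3\sum_t\hat M_{tt}^2}{\sum_{s,t}\hat M_{st}^4}.$$
Let $\hat b=b_X(\hat\vartheta_m,\hat\kappa)$ if this vector is defined and has norm at most $n$, and let $\hat b=0$ otherwise.

**Corollary 2.1.** *Under the conditions of Theorem 2.1(a), and with the same uniformity, $\hat\vartheta_{bcm}=\hat\vartheta_m-\hat b/n$ has bias $o(T^{-1})$.*

For ARFIMA models, a bias of $o(T^{-1})$ is thus attainable for all designs when $k/T$ is bounded below one half. At one half, even a bias of $o(1)$ is not.

### 2.4 Special cases

#### 2.4.1 A constant term with $d_0=1/2$

For a constant regressor, $\tau=\sum_{t\le T}c_tD_\vartheta c_t/\sum_{t\le T}c_t^2$, where $c_t$ is the coefficient of $z^{t-1}$ in $(1-z)^{d-1}\phi(z;\varphi)$. With this $\tau$, (6) holds uniformly across $d_0=1/2$. At that point it takes the following form, in which $\Psi$ is the digamma function and $\gamma$ is Euler's constant.

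**Corollary 2.2.** *Let Assumptions 2.1–2.3 hold, let $X$ be a column of ones, and let $d_0=1/2$. The limit $\gamma_\varphi=\lim_T\{\pi\phi(1;\varphi_0)^{-2}\sum_{t\le T}c_t^2-\log T\}$ exists, and*
$$TE(\hat\vartheta-\vartheta_0)=A^{-1}\begin{pmatrix}-\frac12\log T+\Psi(\frac12)+\frac12\gamma_\varphi\\ D_\varphi\phi(1;\varphi_0)/\phi(1;\varphi_0)\end{pmatrix}+\mathcal B(\varphi_0)+o(1).$$
*In the purely fractional model, $TE(\hat d-\frac12)=-(\log T+\gamma)/(2\zeta_2)-3\zeta_3/\zeta_2^2+o(1)$.*

#### 2.4.2 Many level shifts

Take the purely fractional model with $d_0=0$. Let $T=kr$ with $r\to\infty$, and let $X$ contain the indicators of $k$ consecutive blocks of length $r$. Lemma A.1 gives $\tau=-k\sum_{j<r}(1-j/r)/j$. Hence
$$E\hat d\sim-\frac{k\log(T/k)}{\zeta_2T},\qquad E\hat d_m\sim-\frac{3\zeta_3}{\zeta_2^2T}.$$
The bound on $\tau$ in Theorem 2.1(c) is therefore attained.

#### 2.4.3 Panels

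Stack $\nu$ independent series with common $\vartheta_0$, $\sigma_0$ and innovation law. Replace $F$ by $\mathrm{Id}_\nu\otimes F$ in the model and the estimator, and let $X$ be any $\nu T\times k$ matrix of rank $k$.

**Corollary 2.3.** *Parts (a) and (b) of Theorem 2.1 hold with $\nu T$ in place of $T$, as $T\to\infty$, for any sequence $\nu\ge1$.*

With an intercept and a trend for each series, $k=2\nu=o(\nu T)$. The MCSS bias is then $\{\mathcal B(\varphi_0)+o(1)\}/(\nu T)$, however fast $\nu$ grows. For individual intercepts, Robinson and Velasco (2015) give the first-order theory of a pseudo-likelihood estimator based on differenced data.

### 2.5 The role of unobserved pre-sample values

Suppose the short-run process starts in the infinite past, as in KM's Theorem 2.7. Then $\epsilon$ in (1) becomes $\epsilon+\xi$, where $\xi=\mathsf T(\phi)u^-$ and $u_t^-=\sum_{j\ge t}\omega_j\epsilon_{t-j}$. The vector $\xi$ is independent of $\epsilon$, and $E|\xi|^4\le C(\sum_jj\omega_j^2)^2<\infty$. Only these two properties matter.

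**Theorem 2.3.** *In Theorem 2.1, replace $\epsilon$ by $\epsilon+\xi$, where $\xi$ is independent of $\epsilon$ and $E|\xi|^4\le C$. Then (4) and (5) hold after adding $-J^{-1}(E\xi'W_i\xi)_i/(2n)$ to the right-hand side, and (6) holds after adding $-A^{-1}(E\xi'N_i\xi)_i/(2T)$. Both terms are $O(T^{-1}\log T)$.*

## 3 Discussion and outlook

The determinant modification keeps the bias at order $T^{-1}$ whatever the regressors are. In ARFIMA models it does so for every ratio $k/T$ below the one at which identification can fail.

Three questions remain open. For models with $\rho^*<1/2$, we have not settled the range between $\rho^*$ and $1/2$. We give no rate for the $o(T^{-1})$ remainders and no finite-sample evidence. Finally, the pre-sample term of Theorem 2.3 is identified but not removed.

## A Appendix

We prove Theorems 2.1 and 2.3 together, writing $y=\epsilon+\xi$. The estimators are invariant to $\beta$ and $\sigma_0$, so we set $\sigma_0=1$. Except in the proof of Theorem 2.2, $k\le\rho T$, and hence $k<n$ and $T/2\le n\le T$.

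Constants $c,C>0$ do not depend on $T$, $X$ or $\vartheta_0$. Limits are taken along an arbitrary admissible sequence of designs and true values, which gives uniformity. An event holds *with high probability* if its complement has probability $o(T^{-1})$.

For a $T\times T$ matrix $Y$ with singular values $\mathsf s_j(Y)$, put $\|Y\|_r=(T^{-1}\sum_j\mathsf s_j^r)^{1/r}$. These norms increase with $r$, obey Hölder's inequality, and satisfy $\|Y\|_\infty\le T^{1/r}\|Y\|_r$. The matrix inequalities used below can be found in Bhatia (1997). Fix $q=\max(8,p+2)$.

### A.1 Derivatives of the objective functions

Let $H_I=\mathsf T(h_I)$, which is strictly lower triangular, and let $S_i=H_i+H_i'$. Let the columns of $K_0$ and $K$ be orthonormal bases of the ranges of $P(\vartheta_0)$ and $M(\vartheta_0)$. Write $\bar m=m(\vartheta)/m(\vartheta_0)$.

**Lemma A.1.** *(a) Near $\vartheta_0$,*
$$\partial_iR=H_iR,\quad\partial_jH_I=H_{Ij},\quad\partial_iP=MH_iP+PH_i'M,\quad\partial_i\log m=\tfrac2n\operatorname{tr}(PH_i),$$
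$$N_i=R'MS_iMR,\qquad W_i=\bar m\,R'M\big\{S_i+\tfrac2n\operatorname{tr}(PH_i)\,\mathrm{Id}\big\}MR. \tag{A.1}$$
*At $\vartheta_0$, $\tau_i=\operatorname{tr}(PH_i)$, $\operatorname{tr}N_i=-2\tau_i$ and $\operatorname{tr}W_i=0$.*

*(b) For every $\vartheta$, with $V=K'(R'R)^{-1}K$,*
$$W=(\det V)^{1/n}KV^{-1}K',\qquad \bar m^{\,n}=\det(K_0'R'RK_0)=\det V. \tag{A.2}$$

*Proof.* (a) Since $\partial_if_\vartheta=h_if_\vartheta$, we have $\partial_iR=H_iR$ and $\partial_iZ=H_iZ$. Differentiating $Z(Z'Z)^{-1}Z'$ and $\log\det Z'Z$ gives the first line. Then $N_i=R'(H_i'M+MH_i-\partial_iP)R$ gives (A.1). The traces follow from $\operatorname{tr}H_i=0$.

(b) The range of $M(\vartheta)$ is the orthogonal complement of the range of $RK_0$, so it is spanned by $(R')^{-1}K$. Thus $M=(R')^{-1}KV^{-1}K'R^{-1}$ and $N=KV^{-1}K'$. The first expression for $\bar m^{\,n}$ follows from $Z(\vartheta)=RZ(\vartheta_0)$. The second is Jacobi's identity for complementary minors, since $\det R=1$. ∎

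### A.2 Preliminary results

#### A.2.1 Bounds for Toeplitz matrices

**Lemma A.2.** *(a) $\|\mathsf T(g)\|_r\le\|g\|_{L^r}$ for $2\le r\le\infty$. If finitely many functions $g^{(j)}$ lie in $L^r$ for every $r<\infty$, then $T^{-1}\operatorname{tr}\prod_j\mathsf T(g^{(j)})\to\int\prod_jg^{(j)}$, with the integral taken under the uniform law.*

*(b) If $g_T\to g$ in $L^2$, the empirical law of the singular values of $\mathsf T(g_T)$ converges weakly to the law of $|g|$. For real symbols, that of the eigenvalues converges to the law of $g$.*

*(c) $\sum_j\log^2\mathsf s_j(R(\vartheta))\le CT$ on $\Theta$.*

*(d) For each $\eta>0$, $\Theta$ splits into at most $C_\eta\log T$ cells such that the singular values of $F(\vartheta)F(\vartheta^\circ)^{-1}$ lie in $[e^{-\eta},e^\eta]$ whenever $\vartheta$ and $\vartheta^\circ$ share a cell.*

*Proof.* (a) This is due to Avram (1988). The inequality holds for $r=2$ by Parseval's identity, and for $r=\infty$ because $\mathsf T(g)$ compresses multiplication by $g$. Interpolation gives the other cases. For trigonometric polynomials, $\prod\mathsf T(g^{(j)})-\mathsf T(\prod g^{(j)})$ has bounded rank and norm. Approximation and Hölder's inequality give the limit in general.

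(b) For a fixed bounded symbol, these are the Avram–Parter and Szegő theorems (Böttcher and Silbermann, 1999). Ordered singular values, and ordered eigenvalues of Hermitian matrices, are 1-Lipschitz in the Frobenius norm. Part (a) with $r=2$ therefore gives the extension.

(c) Let $\mathcal N(Y)$ be the Euclidean norm of the decreasingly ordered vector $\log\mathsf s(Y)$. By Horn's inequality, $\log\mathsf s(Y_1Y_2)$ is majorised by $\log\mathsf s(Y_1)+\log\mathsf s(Y_2)$. Thus $\mathcal N(Y_1Y_2)\le\mathcal N(Y_1)+\mathcal N(Y_2)$, and
$$\mathcal N(e^Y)\le\lim_{j\to\infty}j\,\mathcal N(e^{Y/j})=\sqrt T\,\|(Y+Y')/2\|_2\le\sqrt T\|Y\|_2.$$
Take $Y=\mathsf T(\log f_\vartheta-\log f_{\vartheta_0})$ and use (a).

(d) The matrix is the exponential of $\mathsf T(\log f_\vartheta-\log f_{\vartheta^\circ})$, whose operator norm is at most
$$|d-d^\circ|(1+\log T)+\sup_{|z|\le1}|\log\omega(z;\varphi)-\log\omega(z;\varphi^\circ)|.$$
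The claim follows from the uniform continuity of $\log\omega$. ∎

Let $U$ be the closed ball about $\vartheta_0$ of a fixed radius $\delta_0\le1/(12q)$. We take $\delta_0$ so small that $U$ lies in the interior of $\Theta$ and Assumption 2.3(3) applies on it.

**Lemma A.3.** *On $U$, $W$ and its derivatives up to order three are bounded in $\|\cdot\|_q$. There are continuously differentiable symmetric matrices $\tilde W_{ijl}(\vartheta)$, bounded in $\|\cdot\|_q$ together with their first derivatives, such that*
$$|v'(W_{ijl}-\tilde W_{ijl})v|\le\varpi(|\vartheta-\vartheta_0|)\,v'Wv\quad\text{for all }v.$$
*Here $\varpi$ is a fixed bounded function with $\varpi(0+)=\varpi(0)=0$. The same statements hold for $N$.*

*Proof.* Call a product of the matrices $P,H_I,H_I'$ a word. By Lemma A.1, each derivative is a sum of boundedly many terms $aR'wR$. Here $w$ is a word, and $a$ is a constant times $\bar m$ times factors $n^{-1}\operatorname{tr}\tilde w$, with each $\tilde w$ a word containing $P$.

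Since $\|\log(1-z)\|_{L^r}\le Cr$ and all other $h_I$ are bounded,
$$\|H_I\|_r\le Cr\qquad(1\le r<\infty). \tag{A.3}$$
Thus the normalised traces are bounded, and so are $D\log m$ and $\bar m$. The choice of $\delta_0$ and Lemma A.2(a) give $\|R\|_{6q}\le C$. Hölder's inequality now bounds $\|R'wR\|_q$ whenever $w$ has at most four factors other than $P$.

By (A.1), $H_{ijl}$ enters $W_{ijl}$ only through
$$\bar m\,R'M\big\{H_{ijl}+H_{ijl}'+\tfrac2n\operatorname{tr}(PH_{ijl})\,\mathrm{Id}\big\}MR.$$
Define $\tilde W_{ijl}$ by holding $H_{ijl}$ fixed at $\vartheta_0$ in this term. The result can be differentiated once more, and the preceding bounds apply to it. Since $k<n$, the change in the quadratic form is at most $4\|H_{ijl}(\vartheta)-H_{ijl}(\vartheta_0)\|_\infty v'Wv$. Assumption 2.3(3) supplies $\varpi$. For $N$, omit the scalar factors. ∎

#### A.2.2 Bounds for quadratic forms

We use two published inequalities. Let $\zeta$ have IID entries with mean zero and variance one, and let $Y$ be symmetric. Lemma B.26 of Bai and Silverstein (2010) states that, for $r\ge2$,
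$$E|\zeta'Y\zeta-\operatorname{tr}Y|^r\le C_r\big\{(E\zeta_1^4\operatorname{tr}Y^2)^{r/2}+E|\zeta_1|^{2r}\operatorname{tr}|Y|^r\big\}. \tag{A.4}$$
If $|\zeta_1|$ and $\|Y\|_\infty$ are bounded by constants, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for each $\eta>0$,
$$\Pr(|\zeta'Y\zeta-\operatorname{tr}Y|>\eta T)\le2e^{-c_\eta T}. \tag{A.5}$$

Let $\epsilon_t^B$ be $\epsilon_t1\{|\epsilon_t|\le B\}$, centred and scaled to unit variance. Then $\epsilon_t^B\to\epsilon_t$ in $L^4$ as $B\to\infty$.

**Lemma A.4.** *(a) The variables $(\epsilon'Y\epsilon-\operatorname{tr}Y)^2$, over all $T$ and all symmetric $Y$ with $\operatorname{tr}Y^2\le1$, are uniformly integrable.*

*(b) For each $\eta>0$ and all sufficiently large fixed $B$, $|y-\epsilon^B|^2\le\eta T$ with high probability.*

*(c) Let $Y(\vartheta)$ be symmetric and continuously differentiable on $U$, with $Y$ and $DY$ bounded in $\|\cdot\|_q$. For each $\eta>0$, $\sup_U|y'Yy-\operatorname{tr}Y|\le\eta T$ with high probability.*

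*Proof.* (a) The difference $\epsilon'Y\epsilon-(\epsilon^B)'Y\epsilon^B$ equals
$$\sum_tY_{tt}\{\epsilon_t^2-(\epsilon_t^B)^2\}+2\sum_{s<t}Y_{st}(\epsilon_s\epsilon_t-\epsilon_s^B\epsilon_t^B).$$
Each sum has orthogonal terms, so the difference tends to zero in $L^2$ as $B\to\infty$, uniformly in $Y$. For fixed $B$, the centred form in $\epsilon^B$ has bounded fourth moment by (A.4).

(b) Taking $Y=\mathrm{Id}/\sqrt T$ in (a) shows that $|\epsilon|^2/T$ is within any fixed distance of its mean with high probability. The same argument applies to the IID vector $\epsilon-\epsilon^B$, whose entries have small variance. Finally, $\Pr(|\xi|>T^{1/3})\le CT^{-4/3}$.

(c) Choose $\eta_T\to0$ so slowly that $\eta_T\ge T^{-1/8}$ and $\eta_T^{-4}E[\epsilon_1^41\{|\epsilon_1|>\eta_T\sqrt T\}]\to0$. Then $\max_t|\epsilon_t|\le\eta_T\sqrt T$ with high probability.

Let $\tilde\epsilon_t$ be $\epsilon_t1\{|\epsilon_t|\le\eta_T\sqrt T\}$ minus its mean, which is $O(T^{-9/8})$. Its variance $\sigma_T^2$ tends to one, and $E|\tilde\epsilon_t|^{2q}\le C\eta_T^{2q-4}T^{q-2}$. Put $g(\vartheta)=T^{-1}(\tilde\epsilon'Y\tilde\epsilon-\sigma_T^2\operatorname{tr}Y)$. Since $q>p+1$, Sobolev's inequality and (A.4) give
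$$E\sup_U|g|^q\le C\int_UE(|g|^q+|Dg|^q)\le C(T^{-q/2}+\eta_T^{2q-4}T^{-1})=o(T^{-1}).$$
Thus $\sup_U|g|\le\eta/2$ with high probability.

Also with high probability, $|y-\tilde\epsilon|\le2T^{1/3}$ and $|y|\le2\sqrt T$. As $\|Y\|_\infty\le CT^{1/8}$, the forms in $y$ and $\tilde\epsilon$ then differ by $O(T^{23/24})$ uniformly on $U$. Finally, $(\sigma_T^2-1)\operatorname{tr}Y=o(T)$. ∎

#### A.2.3 Identification and consistency

Let $W^{[L]}$ be $W$ with its eigenvalues capped at $e^L$.

**Lemma A.5.** *(a) For large $T$, the eigenvalues of $J$ are bounded below by a positive constant.*

*(b) For each $\delta>0$ there are $c_1,L>0$ such that, for large $T$, $\operatorname{tr}W^{[L]}(\vartheta)\ge(1+c_1)n$ whenever $\vartheta\in\Theta$ and $|\vartheta-\vartheta_0|\ge\delta$.*

*Proof.* Suppose the empirical eigenvalue laws of symmetric matrices $Y_T$ converge weakly to a law whose atoms have mass at most $\alpha$. Since $\alpha<1-2\rho$, we can choose $\rho<u_1<u_2<1-\rho$ with $u_2-u_1>\alpha$. The $u_1$- and $u_2$-quantiles of the limit then differ. Choose $a_-<a_+$ strictly between them. Both $(-\infty,a_-)$ and $(a_+,\infty)$ have limiting mass greater than $\rho$. By interlacing, compression loses at most $k\le\rho T$ eigenvalues from each interval. Hence, for some $c>0$ and large $T$,
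$$K'Y_TK\text{ has at least }cT\text{ eigenvalues below }a_-\text{ and at least }cT\text{ above }a_+. \tag{A.6}$$

(a) By (A.2), $\det(K'WK)\equiv1$ and $K'W(\vartheta_0)K=\mathrm{Id}$. Differentiating the log-determinant twice gives $\operatorname{tr}W_{ij}=\operatorname{tr}(W_iW_j)$ at $\vartheta_0$. By (A.1), $2a'Ja$ is therefore the empirical variance of the eigenvalues of
$$K'\,\mathsf T\Big(2\operatorname{Re}\sum_ia_ih_i\Big)K.$$
If (a) failed, this variance would tend to zero along a subsequence on which $\vartheta_0$ and a unit vector $a$ converge. Lemma A.2(b) and (A.6) exclude this.

(b) If the claim failed, there would be a sequence with $T\to\infty$, $L_T\to\infty$, $|\vartheta-\vartheta_0|\ge\delta$ and $\limsup n^{-1}\operatorname{tr}W^{[L_T]}\le1$. Pass to a subsequence on which $\vartheta$ and $\vartheta_0$ converge and $d-d_0$ has constant sign.

If $d\ge d_0$, the symbols $f_\vartheta/f_{\vartheta_0}$ of $R$ are uniformly bounded and converge almost everywhere, hence in $L^2$. If $d<d_0$, the same holds for the symbols of $R^{-1}$. In either case Lemma A.2(b) shows that the eigenvalue law of $(R'R)^{-1}$ converges to the law of $e^{-2g}$ for some $g\in\mathcal G$. So (A.6) applies to $V$, with $a_->0$.

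Let $w_1,\dots,w_n$ be the logarithms of the non-zero eigenvalues of $W$. By (A.2), they are the centred logarithms of the eigenvalues of $V^{-1}$. At least $cT$ of them therefore satisfy $|w_j|\ge\eta:=\frac12\log(a_+/a_-)$. Interlacing and Lemma A.2(c) give $\sum w_j^2\le CT$. Since $\sum w_j=0$, it follows that $n^{-1}\sum(w_j\wedge L)\ge-C/L$.

Put $\chi(w)=e^w-1-w\ge0$. For $L\ge\eta$,
$$\frac{\operatorname{tr}W^{[L]}}n=1+\frac1n\sum_j(w_j\wedge L)+\frac1n\sum_j\chi(w_j\wedge L)\ge1-\frac CL+c\,\chi(-\eta).$$
Taking $L=L_T$ gives a contradiction. ∎

**Lemma A.6.** *For each $\delta>0$, $|\hat\vartheta_m-\vartheta_0|<\delta$ with high probability. The same holds for $\hat\vartheta$ if $k=o(T)$.*

*Proof.* Take $c_1$ and $L$ from Lemma A.5(b), and let $\eta>0$ be small. In each cell of Lemma A.2(d) that meets $\Theta_\delta=\{\vartheta\in\Theta:|\vartheta-\vartheta_0|\ge\delta\}$, choose one point $\vartheta^\circ\in\Theta_\delta$. Throughout that cell, $e^{-2\eta}V(\vartheta^\circ)\preceq V(\vartheta)\preceq e^{2\eta}V(\vartheta^\circ)$. By (A.2),
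$$W(\vartheta)\succeq e^{-4\eta}W(\vartheta^\circ)\succeq e^{-4\eta}W^{[L]}(\vartheta^\circ).$$

By Lemma A.4(b), choose $B$ such that $e^{L/2}|y-\epsilon^B|\le\eta\sqrt n$ with high probability. By (A.5) and a union bound over $O(\log T)$ points, with high probability
$$(\epsilon^B)'W^{[L]}(\vartheta^\circ)\epsilon^B\ge(1+c_1/2)n\quad\text{for every }\vartheta^\circ.$$
The triangle inequality for the seminorm defined by $W^{[L]}(\vartheta^\circ)$ then gives, for small $\eta$,
$$\inf_{\Theta_\delta}\frac{y'Wy}n\ge e^{-4\eta}\big(\sqrt{1+c_1/2}-\eta\big)^2\ge1+c_1/4.$$
Lemma A.4(c) gives $y'W(\vartheta_0)y/n\le1+c_1/8$ with high probability. This proves the first claim.

By (A.2), interlacing, the Cauchy–Schwarz inequality and Lemma A.2(c),
$$\sup_\Theta|\log\bar m|\le\frac2n\sqrt k\,\sup_\Theta\Big(\sum_j\log^2\mathsf s_j(R)\Big)^{1/2}\le C\sqrt{k/T}.$$
If $k=o(T)$, the separation therefore persists for $N=W/\bar m$. ∎

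### A.3 Approximation of the derivatives

In this section $Y$ is either $W$, with $k\le\rho T$, or $N$, with $k=o(T)$. The quantities $J_I$, $\Omega_{I,l}$, $\Sigma$ and $b$ are formed from $Y$ as in Section 2.3.

**Lemma A.7.** *If $k=o(T)$, then for either choice of $Y$, $J=A+o(1)$, $\Omega=A+o(1)$ and $b=\mathcal B(\varphi_0)+o(1)$. If also $k\ge1$ and $\ell=\log(eT/k)$, then $\tau=O(k\ell)$, and for $Y=N$ we have $J=A+O(k\ell^2/T)$.*

*Proof.* Let $N^0=R'R$. At $\vartheta_0$, every term of $Y_I-N_I^0$ contains $P$, either in its word or inside a normalised trace. Since $\|P\|_r=(k/T)^{1/r}$, (A.3) and Hölder's inequality give $\|Y_I-N^0_I\|_2\to0$. We may therefore replace $Y$ by $N^0$ and $n$ by $T$. The kurtosis terms then vanish, because $N_l^0=S_l$ has zero diagonal.

Put $\Lambda_{ijl}=\langle h_ih_j,h_l\rangle+\langle h_ih_l,h_j\rangle+\langle h_jh_l,h_i\rangle$. At $\vartheta_0$ we have $R_i=H_i$, $R_{ij}=\mathsf T(h_{ij}+h_ih_j)$ and $\operatorname{tr}R_{ijl}=0$. Lemma A.2(a) gives $J=A+o(1)$, $\Omega=A+o(1)$ and
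$$\Omega_{ij,l}=\Lambda_{ijl}+\langle h_{ij},h_l\rangle+o(1),$$
$$J_{ijl}=\Lambda_{ijl}+\langle h_{ij},h_l\rangle+\langle h_{il},h_j\rangle+\langle h_{jl},h_i\rangle+o(1).$$
The convergence is uniform on $\Theta_0$ because the symbols are continuous in $\vartheta_0$ in each $L^r$. These limits are the entries of KM's matrices $G_i+F_i$ and $C_{0,i}$. Substituting them in (2), and using the symmetry of $A^{-1}$, gives (3).

Now let $w$ be a word containing $P$ and $j\in\{1,2\}$ factors other than $P$. Hölder's inequality, with exponent $j\ell$ for each of those factors, gives
$$|\operatorname{tr}w|\le T(k/T)^{1-1/\ell}(C\ell)^j\le Ck\ell^j.$$
This bounds $\tau$ and $\operatorname{tr}(N_{ij}-N_{ij}^0)$. The $r$th coefficient $h_{i,r}$ of $h_i$ is $O(1/r)$ by Assumption 2.3(4). Therefore
$$\frac{\operatorname{tr}N_{ij}^0}{2T}=\sum_{r<T}(1-r/T)h_{i,r}h_{j,r}=A_{ij}+O(T^{-1}\log T).$$
Since $k\ell\ge\log T$ and $T/n=1+O(k/T)$, the last claim follows. ∎

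Let $Q(\vartheta)=y'Y(\vartheta)y/(2n)$, and let $\Delta$ be its minimiser minus $\vartheta_0$. Put $s=DQ(\vartheta_0)$ and $\bar s=Es$.

**Lemma A.8.** *For either choice of $Y$,*
$$E\Delta=-J^{-1}\bar s+b/n+O(|\bar s|^2)+o(T^{-1}).$$
*If $T|\bar s|^2\le1$, then $T|\Delta|^2$ is uniformly integrable and $\Delta=-J^{-1}s+o_P(T^{-1/2})$.*

*Proof.* By Lemmata A.3, A.5 and A.7, $J$ is uniformly positive definite, and $J_I$, $\Omega_{I,l}$ and $b$ are bounded.

*Step 1: moments at $\vartheta_0$.* Let $G=D^2Q(\vartheta_0)-J$. Since $\|Y_I\|_\infty\le CT^{1/8}$ and $\xi$ is independent of $\epsilon$, the terms $\xi'Y_I\epsilon$ and $\xi'Y_I\xi$ are $O(T^{1/8})$ in $L^2$. The entries of $s-\bar s$ and $G$ thus equal $(\epsilon'Y_I\epsilon-\operatorname{tr}Y_I)/(2n)$ up to $o(T^{-1/2})$ in $L^2$.

By Lemma A.4(a), $T(|s-\bar s|^2+|G|^2)$ is uniformly integrable. If $T|\bar s|^2\le1$, the covariance formula for quadratic forms gives
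$$E(ss')=\Omega/n+\bar s\bar s'+o(T^{-1}),\qquad E(G_{ij}s_l)=\Omega_{ij,l}/n+o(T^{-1}). \tag{A.7}$$

*Step 2: localisation.* Apply Lemma A.4(c) to $Y$, $Y_{ij}$ and $\tilde Y_{ijl}$. Their normalised traces are Lipschitz on $U$ by Lemma A.3. For every $\eta>0$, with high probability, we obtain $\sup_UQ\le C$ and, throughout $U$,
$$\begin{aligned}|\partial_{ij}Q(\vartheta)-J_{ij}|&\le\eta+C|\vartheta-\vartheta_0|,\\ |\partial_{ijl}Q(\vartheta)-J_{ijl}|&\le\eta+C|\vartheta-\vartheta_0|+C\varpi(|\vartheta-\vartheta_0|).\end{aligned} \tag{A.8}$$

Fix $\eta$ and $\delta\le\delta_0$ so small that (A.8) implies $D^2Q\succeq c\,\mathrm{Id}$ on the ball of radius $\delta$. Let $\mathcal E$ be the event that (A.8) holds and $|\Delta|<\delta$. By Lemma A.6, $\Pr(\mathcal E^c)=o(T^{-1})$.

On $\mathcal E$ the gradient vanishes at the minimiser, so $|\Delta|\le C|s|$. Taylor's formula gives
$$\Delta=-J^{-1}s+\mathcal R,\qquad\mathcal R=-J^{-1}\Big\{G\Delta+\tfrac12\Big(\sum_{j,l}J^*_{ijl}\Delta_j\Delta_l\Big)_i\Big\},$$
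where $J^*_{ijl}=2\int_0^1(1-u)\,\partial_{ijl}Q(\vartheta_0+u\Delta)\,du$. In particular,
$$|\mathcal R|1_{\mathcal E}\le C(|s|^2+|G|^2). \tag{A.9}$$
Compactness of $\Theta$ and the Cauchy–Schwarz inequality give
$$E[(|\Delta|+|s|)1_{\mathcal E^c}]\le C\Pr(\mathcal E^c)+CT^{-1/2}\Pr(\mathcal E^c)^{1/2}=o(T^{-1}).$$
Hence $E\Delta=-J^{-1}\bar s+E(\mathcal R1_{\mathcal E})+o(T^{-1})$.

*Step 3: the remainder.* If $T|\bar s|^2>1$, (A.9) shows that both $E(\mathcal R1_{\mathcal E})$ and $b/n$ are $O(|\bar s|^2)$, and the proof is complete.

Suppose $T|\bar s|^2\le1$. Steps 1 and 2 show that $T\mathcal R1_{\mathcal E}$ and $T|\Delta|^2$ are uniformly integrable, and that $\Delta=-J^{-1}s+O_P(T^{-1})$. Because (A.8) holds for every $\eta$, $J^*_{ijl}-J_{ijl}\to0$ in probability. Therefore
$$T\mathcal R1_{\mathcal E}-TJ^{-1}\Big\{GJ^{-1}s-\tfrac12\Big(\sum_{j,l}J_{ijl}(J^{-1}s)_j(J^{-1}s)_l\Big)_i\Big\}\to0$$
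in probability. Both terms are uniformly integrable, so the convergence holds in $L^1$. By (A.7), $E(\mathcal R1_{\mathcal E})=b/n+O(|\bar s|^2)+o(T^{-1})$. ∎

### A.4 Proof of the main results

#### A.4.1 Proof of Lemma 2.1

Each $g\in\mathcal G$ is the real part of a power series with real, square-summable coefficients and no constant term. That series is non-zero. For derivatives this follows from Assumption 2.3(5). For log-ratios it follows from unboundedness if $d\ne d_0$, and from Assumption 2.3(2) otherwise. So $g$ is not almost surely constant.

Suppose $\alpha=1$, and take $g_j\in\mathcal G$ with atoms of mass tending to one. Divide each by $|\vartheta-\vartheta_0|$ or by $|a|$, according to its type. By compactness and continuous differentiability, a subsequence converges pointwise, off $z=1$, to a positive multiple of some $g\in\mathcal G$. For independent uniform points $z_1,z_2$ we have $\Pr\{g_j(z_1)=g_j(z_2)\}\to1$. Thus $g(z_1)=g(z_2)$ almost surely, a contradiction.

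In ARMA and Bloomfield models, each $g$ is real-analytic and non-constant on the circle with $z=1$ removed. Its level sets are null, so $\alpha=0$. ∎

#### A.4.2 Proof of Theorems 2.1 and 2.3

For $Y=W$, Lemma A.1 gives $\bar s_i=E\xi'W_i\xi/(2n)$. This is zero when $\xi=0$. In general it is $O(T^{-1}\log T)$, because $\|H_i\|_\infty\le C\log T$. Lemma A.8 gives (4), and Lemma A.7 gives (5) and the limit of $\Sigma$. When $\xi\ne0$, both expansions contain the additional term $-J^{-1}\bar s$ stated in Theorem 2.3.

For $Y=N$, $\bar s_i=-\tau_i/n+E\xi'N_i\xi/(2n)$. The second term is again $O(T^{-1}\log T)$, so $\bar s=O(k\ell/T)$. By Lemma A.7, $J^{-1}/n=\{A^{-1}+O(k\ell^2/T)\}/T$. Lemma A.8 now gives (6) and its extension.

It remains to prove the last sentence of Theorem 2.1(a), where $\xi=0$. The second moments follow from Lemma A.8 and (A.7). For normality, pass to a subsequence on which $J$ and $\Omega$ converge. For $a\ne0$, $\sqrt n\,a's$ is a centred quadratic form in $\epsilon$. Its matrix has operator norm $o(1)$ and squared Frobenius norm $a'Ja/2$, which is bounded away from zero and infinity.

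If the variance of this form tends to zero, the form converges to zero. Otherwise we use the central limit theorem of Bhansali, Giraitis and Kokoszka (2007): a standardised form of this kind, in IID variables with four moments, is asymptotically normal when the ratio of the two norms tends to zero. The Cramér–Wold device completes the proof. ∎

#### A.4.3 Proof of Theorem 2.2

(a) Let $R=R(\vartheta_1)$. Let $Y=(R'R)^{-1}$ have eigenvalues $\lambda_1\le\dots\le\lambda_T$ and orthonormal eigenvectors $v_j$. Since $n\le T/2$, we have $\lambda_j\le\lambda_n\le\lambda_{T+1-j}$ for $j\le n$. The plane spanned by $v_j$ and $v_{T+1-j}$ therefore contains a unit vector $v$ with $v'Yv=\lambda_n$. These planes are mutually orthogonal and $Y$-invariant. The $n$ vectors thus form a matrix $K$ with $K'K=\mathrm{Id}$ and $K'YK=\lambda_n\mathrm{Id}$.

Complete $K$ to an orthogonal matrix $(K_0,K)$ and take $X=F(\vartheta_0)^{-1}K_0$. Under both $(\vartheta,\sigma^2)=(\vartheta_0,1)$ and $(\vartheta_1,1/\lambda_n)$, the vector $K'F(\vartheta_0)x$ is standard normal. The remaining coordinates $K_0'F(\vartheta_0)x$ equal $\beta$ plus noise.

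Give $\beta$ an independent centred normal law with covariance $r\,\mathrm{Id}$. Couple the two noise vectors so that their $K$-components agree. Given the noise, the two laws of the remaining coordinates are translates of the law of $\beta$, and their total variation distance tends to zero as $r\to\infty$. By dominated convergence, so does the distance between the two mixture laws of $x$. The two mixture expectations of a bounded estimator therefore differ by $o(1)$. The triangle inequality gives the claim.

(b) Let $X$ consist of the last $k$ unit vectors. As $F$ is unit lower triangular, $m=1$ and $L^*=\frac12\sum_{t\le n}(Fx)_t^2$. So $\hat\vartheta_m$ is the CSS estimator without regressors based on the first $n$ observations. By (5), its bias is $\mathcal B(\varphi_0)/n+o(n^{-1})$. ∎

#### A.4.4 Proof of Corollary 2.1

Here $\xi=0$, an unmarked $M$ means $M(\vartheta_0)$, and $|\cdot|_4$ is the $\ell^4$ norm. By Lemma A.1 and (A.3), $P(\vartheta)$ and $H_I(\vartheta)$ are equicontinuous on $U$ in every $\|\cdot\|_r$ with $r<\infty$. On a small ball about $\vartheta_0$, $b_X(\vartheta,\kappa)$ is therefore affine in $\kappa$, with bounded and equicontinuous coefficients. Also $|\hat b|\le n$, so an event of probability $o(T^{-1})$ contributes $o(1)$ to $E\hat b$. It suffices to show that $(\hat\kappa-\kappa)1_{\mathcal E}\to0$ in $L^1$, for an event $\mathcal E$ of high probability on which $|\Delta|$ is small.

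Let $D_i=\partial_i\{M(\vartheta)R(\vartheta)\}$. The bounds in the proof of Lemma A.3 allow us to apply Lemma A.4(c) to $D_i'D_i$. We may thus choose $\mathcal E$ so that on it $\sup_U|D_i\epsilon|^2\le CT$, $|M\epsilon|^2\ge n/2$, and $|\Delta|$ is below a small constant. Then $|\hat\epsilon-M\epsilon|\le C\sqrt T|\Delta|$ on $\mathcal E$. Consequently $\hat\sigma^2$ is bounded away from zero on $\mathcal E$ and tends to one in probability. Since $T|\Delta|^2$ is uniformly integrable and $\Delta\to0$ boundedly in probability,
$$T^{-1}E\big(|\hat\epsilon-M\epsilon|_4^41_{\mathcal E}\big)\le CE(T|\Delta|^4)\to0.$$

The rows of $M$ have norm at most one, so $T^{-1}E|M(\epsilon-\epsilon^B)|_4^4\le3E(\epsilon_1-\epsilon_1^B)^4$. The map $v\mapsto|Mv|_4$ is convex and 1-Lipschitz. By Talagrand (1996), such a function of independent bounded variables has sub-Gaussian deviations from its median, with constants depending only on the bound. Letting $T\to\infty$ and then $B\to\infty$ shows that $T^{-1/4}|M\epsilon|_4$ is within $o(1)$ of a bounded non-random sequence in $L^4$. Computing its fourth moment, we conclude that
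$$T^{-1}\Big(|\hat\epsilon|_4^4-3\sum_tM_{tt}^2-\kappa\sum_{s,t}M_{st}^4\Big)1_{\mathcal E}\to0\quad\text{in }L^1.$$

Replacing $M$ by $\hat M$ changes each of the two sums by at most $CT\|\hat M-M\|_2\le CT|\Delta|$. Finally, $\sum_{s,t}\hat M_{st}^4\ge\sum_t\hat M_{tt}^4\ge T(n/T)^4\ge T/16$. This proves the required convergence of $\hat\kappa$. Hence $E\hat b=b_X(\vartheta_0,\kappa)+o(1)$, and (4) gives the result. ∎

#### A.4.5 Proof of Corollary 2.2

Write $\phi(z)=\phi(1)+(1-z)\phi^*(z)$, and decompose $D_\varphi\phi$ in the same way. The starred series have coefficients $O(j^{-\varsigma})$. The coefficients of $(1-z)^{1/2}$ and $(1-z)^{1/2}\log(1-z)$ are $O(j^{-3/2}\log j)$. Let $a_j=4^{-j}\binom{2j}j=(\pi j)^{-1/2}\{1+O(j^{-1})\}$. At $d=1/2$, up to errors $O(j^{-\varsigma})$,
$$c_{j+1}=\phi(1)a_j,\qquad\partial_dc_{j+1}=-\phi(1)a_j\{\Psi(j+\tfrac12)-\Psi(\tfrac12)\},\qquad D_\varphi c_{j+1}=D_\varphi\phi(1)a_j.$$
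Since $\varsigma>1/2$, all products involving an error term are summable. With $a=\phi(1)^2/\pi$ and $\Psi(j+\frac12)=\log j+O(j^{-1})$, we obtain
$$\begin{aligned}\sum c_t^2&=a\{\log T+\gamma_\varphi+o(1)\},\\ \sum c_t\partial_dc_t&=a\{-\tfrac12\log^2T+\Psi(\tfrac12)\log T\}+O(1),\\ \sum c_tD_\varphi c_t&=a\,\frac{D_\varphi\phi(1)}{\phi(1)}\log T+O(1).\end{aligned}$$
Taking ratios gives $\tau$ up to $o(1)$, and (6) applies. If $\phi=1$, the sums $\sum c_t^2$ are Landau's constants, for which $\gamma_\varphi=\gamma+4\log2$ (Watson, 1930). The last formula follows from $\Psi(\frac12)=-\gamma-2\log2$. ∎

#### A.4.6 Proof of Corollary 2.3

The map $Y\mapsto\mathrm{Id}_\nu\otimes Y$ preserves products, triangularity, normalised traces, normalised Schatten norms and empirical spectral laws. Lemmata A.1 and A.2 therefore hold for the block matrices, with dimension $\nu T$ and uniformly in $\nu$. In the rest of the proof of Theorem 2.1(a) and (b), $T$ enters only as the dimension. ∎
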